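# ROBUST COMPRESSIVE SHIFT RETRIEVAL FOR ARBITRARY LENGTHS: THE NOISE LIMIT AND THE ASYMPTOTIC NUMBER OF FOURIER COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A known signal of length $N$ is observed after an unknown cyclic shift and the addition of noise. For $N=2^n$, Clausen and Kurth recover the shift in linear time from $n$ Fourier coefficients, each with relative error below 1. We treat all lengths, assuming as they do that the reference spectrum is nonzero at the frequencies used. First, a relative error $\delta<1$ can be tolerated if and only if $\delta<\cos(\pi/(2p))$ for every odd prime $p$ dividing $N$. In that case $\log_2N+O((1-\delta)^{-3/2})$ explicit coefficients suffice. Second, for fixed $\delta=\sin\pi\theta$ and growing $N$ of this kind, the least number of coefficients is asymptotic to $\log N/\log\Theta(\theta)$, where $\Theta$ is the subgroup Shannon capacity of a circle graph. With adaptively chosen frequencies it is asymptotic to $\log N/\log(1/\theta)$. Deterministic algorithms attain both numbers within any factor $1+\varepsilon$. They take $O(N)$ operations if the dynamic range is polynomial in $N$, and $O(N\log\log N)$ otherwise. Third, for a flat reference spectrum and white Gaussian noise at fixed SNR, we find the sharp threshold for the number of coefficients and approach it with a randomized linear time algorithm.

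***Index Terms***— Shift Retrieval, Compressive Sensing, Fourier Transform, Diophantine Approximation, Zero-Error Capacity

## 1. INTRODUCTION

Synchronizing a receiver, ranging by echoes, and locating an acoustic source all require the delay between two copies of a signal. We study the cyclic version of this task. A reference signal $\boldsymbol a\in\mathbb C^N$ is available for preprocessing. The received signal is $\boldsymbol b=C_\ell(\boldsymbol a)+\boldsymbol v$, where $C_\ell$ is the cyclic shift by an unknown $\ell\in\{0,\dots,N-1\}$ and $\boldsymbol v$ is noise.

The classical estimate of $\ell$ maximizes the cross-correlation, which takes $O(N\log N)$ operations with FFTs. For random reference signals there are algorithms with linear [1] and sublinear [2] running time. Compressive shift retrieval, introduced by Ohlsson et al. [3], looks for $\ell$ in a few Fourier coefficients. Put $\omega=\exp(2\pi\mathrm i/N)$ and $A_k=\sum_\tau\omega^{k\tau}a_\tau$, and define $B_k$ and $V_k$ likewise. If $A_k\ne0$, then

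$$z_k:=B_k/A_k=\omega^{k\ell}+V_k/A_k.\tag{1}$$

Clausen and Kurth [4] used Bézout's identity to solve (1) in the absence of noise. Their robust result, Theorem 5 of [4], concerns $N=2^n$. If $|V_k/A_k|<1$ whenever $k$ is a power of two, these $n$ coefficients yield $\ell$ bit by bit, in $O(N)$ operations overall. For random noise they propose a median method and evaluate it experimentally. This leaves open what happens at other lengths, and how many coefficients a given noise level requires.

Neighboring fields supply partial answers. Iterative phase estimation [5, 6, 7] uses the frequencies $1,q,q^2,\dots$, usually with $q=2$, and works for every $N$. Its stagewise unwrapping is guaranteed for phase errors below $\pi/(q+1)$, so the guarantee stops at relative error $\sqrt3/2$. Polak [8] and Buys, Polak and Zuiddam [9] construct well-separated finite subgroups of tori in order to bound Shannon capacities. The cyclic ones can be read as robust frequency sets, but only for special lengths. For Gaussian noise, logarithmic or polylogarithmic numbers of samples are known to suffice [10, 11]. We know of no earlier determination of the leading constant for general $N$ in either noise model.

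The aim of this paper is to settle the noise limit and these leading constants. Section 2 shows that any procedure for one fixed length can be lifted to every length that passes a necessary divisibility test. The lifting costs a bounded number of extra coefficients and an arbitrarily small loss of tolerance. This gives the exact noise limit for each $N$. Section 3 computes the required coefficients in linear time when the dynamic range is polynomial, and in time $O(N\log\log N)$ in general. Section 4 contains the main result, Theorem 6: the asymptotically least number of coefficients at every fixed noise level, for prescribed and for adaptively chosen frequencies. Section 5 proves the corresponding threshold for a flat spectrum in white Gaussian noise at fixed SNR.

**Notation:** We write $e(x)=\exp(2\pi\mathrm ix)$, $\mathbb T=\mathbb R/\mathbb Z$, and $[m:n]=\{m,\dots,n\}$. The distance from $x$ to the nearest integer is $\|x\|$, so that $|e(x)-e(y)|=2\sin(\pi\|x-y\|)$. A noise level $\delta\in(0,1)$ is always paired with the $\theta\in(0,1/2)$ for which $\delta=\sin\pi\theta$; likewise $\delta',\theta'$ and $\delta_0,\theta_0$. Frequencies are taken modulo $N$. The values $A_k$ that we use are assumed nonzero and precomputed. One operation is an arithmetic step or comparison on real numbers or on $O(\log N)$-bit integers, or an evaluation of $e(\cdot)$ at a rational point. Implied constants may depend on fixed parameters such as the noise level, but not on $N$ or the signals.

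## 2. NOISY COMPRESSIVE SHIFT RETRIEVAL FOR ARBITRARY LENGTHS

This section determines which noise levels can be handled at a given length. A *procedure for length $N$* deterministically reads some of the numbers $z_k$ and outputs a shift. It *tolerates* $\delta$ if it outputs $\ell$ whenever $|z_k-\omega^{k\ell}|\le\delta$ for every $k$ that it reads. It is *non-adaptive* if its frequencies are prescribed in advance, and *adaptive* if each may depend on the values already read.

**Separation criterion.** Some procedure reading the frequency set $K$ tolerates $\delta$ if and only if

$$\max_{k\in K}\|jk/N\|>\theta\quad\text{for all } j\in[1:N-1].\tag{2}$$

Indeed, the closed disks of radius $\delta$ around $\omega^{k\ell}$ and $\omega^{k(\ell+j)}$ meet exactly when $\|jk/N\|\le\theta$. If (2) fails, two shifts can produce the same data. If it holds, only one shift is consistent with the data.

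Call $N$ *admissible* for $\delta$ if $\delta<\cos(\pi/(2p))$ for every odd prime $p\mid N$. Equivalently, $\theta<\lfloor p/2\rfloor/p$ for every prime $p\mid N$.

We first explain the idea of the construction. The iteration of [4] uses the frequencies $N/2^i$, which in general are not integers. Rounding them changes the phase by up to $\ell/N$ turns. This is harmless if $\ell/N$ is small, or is roughly known and can be subtracted. However, a bounded number of low frequencies need not reveal $\ell/N$ even roughly: for $\theta\ge1/3$ they cannot separate $x$ from $x+1/3$. The next lemma shows that fractions with small denominators are the only source of ambiguity. So we can locate $L\ell/N$ for a suitable constant $L$, recover $L\ell \bmod N$ digit by digit, and divide by $L$ at the end.

**Lemma 1.** For $0<\theta<1/2$ and $0<\gamma\le1$ put

$$P=\lceil1/(1-2\theta)\rceil,\qquad L=\operatorname{lcm}(1,\dots,P),$$
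$$U=\{f2^s: f\in[1:P^2],\ s\ge 0,\ 2^s\le L/\gamma\}.$$

If $x\in\mathbb R$ satisfies $\|ux\|\le\theta$ for all $u\in U$, then $\|dx\|<\gamma/L$ for some $d\in[1:P]$. In particular, $\|Lx\|<\gamma$.

*Proof.* Dirichlet's approximation theorem gives $d\in[1:P]$ with $\beta:=\|dx\|\le1/(P+1)<1-2\theta$. Suppose that $\beta\ge\gamma/L$. Let $s\ge0$ be maximal with $\beta':=2^s\beta<1-2\theta$. Then $2^s\le L/\gamma$ and $\beta'\ge(1-2\theta)/2$. The integer $f=\lfloor\theta/\beta'\rfloor+1$ satisfies

$$f\le\frac{2\theta}{1-2\theta}+1\le P,\qquad \theta<f\beta'\le\theta+\beta'<1-\theta.$$

Hence $u=df2^s$ lies in $U$ and $\|ux\|=\|f\beta'\|>\theta$, a contradiction. Finally, $\|Lx\|\le(L/d)\beta<\gamma$. □

Chebyshev's bound $\log L=O(P)$ gives $|U|=O(P^3+P^2\log(1/\gamma))$ with an absolute constant. We can now state the lifting theorem.

**Theorem 2.** Let $0<\delta<\delta'<1$. Let $\mathcal D$ be a procedure for a length $q\ge2$ that tolerates $\delta'$ and reads at most $r$ coefficients. Take $P,L,U$ from Lemma 1, applied to $\theta'$ and $\gamma=(\delta'-\delta)/(8\pi)$. There is a $\delta_0>\delta$, depending only on $\delta$ and $\delta'$, such that the following holds for every $N\ge 2$ admissible for $\delta$, with $n=\lceil\log_qN\rceil$.

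**(a)** There is a procedure for length $N$ that tolerates $\delta_0$ and reads at most $rn+|U|$ coefficients. It is non-adaptive if $\mathcal D$ is.

**(b)** It makes $n$ calls to $\mathcal D$ and $O(\log N)$ further operations. Its frequencies lie in $U$ or have the form

$$L\lfloor Nw/q^i\rfloor,\qquad w\in[0:q-1],\quad i\in[1:n].\tag{3}$$

*Proof.* Put $\Delta=\delta'-\delta$. The numbers $\cos(\pi/(2p))$ increase to 1 with $p$, so there is a least one exceeding $\delta$. Choose $\delta_0\in(\delta,\delta+\Delta/2]$ below it. Every length admissible for $\delta$ is then admissible for $\delta_0$. Assume that all values read have error at most $\delta_0$.

*Step 1: coarse position.* Let $G=\lceil2\pi\max U/\Delta\rceil$. Search $\{0,1/G,\dots,(G-1)/G\}$ for a point $y$ with

$$|z_u-e(uy)|\le\delta'\quad\text{for all }u\in U.$$

Such a point exists, since the grid point nearest to $\ell/N$ in $\mathbb T$ satisfies $|e(uy)-\omega^{u\ell}|\le\pi u/G\le\Delta/2$. For any point found, $|e(uy)-\omega^{u\ell}|\le2\delta'$, that is, $\|u(\ell/N-y)\|\le\theta'$ for all $u\in U$. By Lemma 1,

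$$L\ell\equiv NLy+\xi\pmod N\quad\text{for some real }\xi\text{ with }|\xi|<\gamma N.$$

Let $c$ be an integer nearest to $NLy$. As $NLy+\xi$ is an integer, $|c-NLy|\le|\xi|$. Thus there is an integer $j$ with

$$L\ell\equiv c+j\pmod N,\qquad |j|<2\gamma N.\tag{4}$$

*Step 2: digits.* Write $j_i=j\bmod q^i$. Suppose that $j_{i-1}$ is known, starting from $j_0=0$. Then $j_i=j_{i-1}+tq^{i-1}$ for an unknown $t\in[0:q-1]$. Run $\mathcal D$. When it asks for the frequency $w$, put $k=\lfloor Nw/q^i\rfloor$ and answer

$$z'_w=z_{Lk}\,\omega^{-kc}\,e(-j_{i-1}w/q^i).\tag{5}$$

By (4), $\omega^{Lk\ell}\omega^{-kc}=e(jk/N)$ and $|jk/N-jw/q^i|\le|j|/N<2\gamma$. Moreover, $e((j-j_{i-1})w/q^i)=e(tw/q)$. Therefore

$$|z'_w-e(tw/q)|\le\delta_0+4\pi\gamma\le\delta',$$

and $\mathcal D$ returns $t$. After $n$ rounds we know $j\bmod q^n$. This determines $j$, because $|j|<N/2\le q^n/2$.

*Step 3: division by $L$.* Take a Bézout identity $g=\gcd(L,N)=LL'+NN'$. The solutions of $L\ell'\equiv c+j\pmod N$ are the $g\le L$ residues congruent to $L'(c+j)/g$ modulo $N/g$. Output one that satisfies $|z_u-\omega^{u\ell'}|\le\delta_0$ for all $u\in U$.

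The true shift passes this test. Suppose that another solution $\ell'$ passes too, and put $x=(\ell-\ell')/N\notin\mathbb Z$. Then $Lx\in\mathbb Z$, and $\|ux\|\le\theta_0\le\theta'$ for all $u\in U$. Lemma 1 gives $d\le P$ with $\|dx\|<1/L$, which forces $dx\in\mathbb Z$. So the order $h$ of $x$ in $\mathbb T$ lies in $[2:P]$ and divides $N$. Let $p$ be a prime factor of $h$. Some $u\in[1:h-1]\subseteq U$ has $ux\equiv\lfloor p/2\rfloor/p\pmod 1$. By admissibility $\|ux\|>\theta_0$, a contradiction.

Steps 1 and 3 read only $U$ and take $O(1)$ operations. The remaining claims follow from Step 2. □

If $N=q^n$, no rounding occurs, and Step 2 can be run alone with $L=1$ and $c=0$. For $q=2$ this is the iteration of [4].

**Corollary 3.** Let $0<\delta<1$ and $N\ge2$.

**(a)** If $N$ is not admissible for $\delta$, no procedure tolerates $\delta$, even if it reads all $N$ coefficients.

**(b)** If $N$ is admissible and $q\ge2$ is an integer with $\delta<\sin(\pi/q)$, an explicit non-adaptive procedure tolerates $\delta$ with $\log_qN+O(1)$ coefficients. Given these, it takes $O(\log N)$ operations.

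**(c)** The choice $q=2$ is always allowed in (b). The additive term is then $O((1-\delta)^{-3/2})$ with an absolute constant.

*Proof.* **(a)** Let $p\mid N$ be an odd prime with $\theta\ge(p-1)/(2p)$. For $j=N/p$ and every $k$ we have $\|jk/N\|=\|k/p\|\le\theta$. So the shifts $\ell$ and $\ell+j$ can produce identical data.

**(b)** Put $\delta'=(\delta+\sin(\pi/q))/2$. At length $q$, reading the frequency 1 and rounding to the nearest $q$th root of unity tolerates $\delta'$. Apply Theorem 2 with $r=1$.

**(c)** Here $(1-\delta)/2=1-\delta'\le\pi^2(1-2\theta')^2/8$. Hence $P=O((1-\delta)^{-1/2})$. Since $\gamma=(1-\delta)/(16\pi)$, the bound on $|U|$ gives the claim. □

For example, the noise limit is $\sqrt3/2$ for $N=1023$, and $\cos(\pi/10)\approx0.951$ for $N=1000$. The limit 1 found in [4] holds only for powers of two. Large primes nevertheless tolerate any fixed $\delta<1$ with $\log_2N+O(1)$ coefficients.

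## 3. FAST COMPUTATION OF THE FOURIER COEFFICIENTS

The linear running time in [4] comes from a pruned FFT network, which has no counterpart for prime $N$. We use instead that the frequencies (3), divided by $N$, lie very close to fractions with denominator $q^i$. This permits a short Taylor expansion, a device familiar from nonuniform FFTs [12].

We say that the *dynamic range is polynomial* on a frequency set $K$ if, for a fixed exponent $\lambda\ge0$,

$$\textstyle\sum_\tau|b_\tau|\le N^\lambda|A_k|\quad\text{for all }k\in K.\tag{6}$$

This condition can be checked from the input in linear time.

**Theorem 4.** Fix $\nu\ge1$. Let $q\ge2$, $L\ge1$ and $|K|$ be $O(\log^\nu N)$. Suppose that every $k\in K$ has the form (3) or is a nonnegative integer of size $O(\log^\nu N)$.

**(a)** The numbers $z_k$, $k\in K$, can be computed exactly from $\boldsymbol b$ in $O(N\log\log N)$ operations.

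**(b)** Under (6), they can be computed with error at most $1/N$ in $O(N)$ operations and $O(|K|)$ additional storage.

*Proof.* We may assume that $N$ is large.

**(a)** Put $m=|K|$. Reduce $\sum_\tau b_\tau X^\tau$ modulo $\prod_{k\in K}(X-\omega^k)$ by Horner's rule in blocks of $m$ terms. This takes $O(N/m)$ polynomial divisions of cost $O(m\log(2m))$ each [13]. Then evaluate the remainder at the $m$ points directly.

**(b)** Let $D_0$ be the largest power of $q$ not exceeding $\sqrt N$, and let $k$ have the form (3). If $q^i\le D_0$, then $q^i$ divides $D_0$, and so $\|kD_0/N\|\le LD_0/N\le L/\sqrt N$. Otherwise $q^i>\sqrt N$, and $0\le k/N\le Lq/\sqrt N$. Thus $K$ splits into two classes, with strides $D=D_0$ and $D=1$, such that

$$\|kD/N\|\le N^{-2/5}$$

throughout each class. The small frequencies go into the second class.

Consider one class, and write $kD/N\equiv\beta_k\pmod1$ with $|\beta_k|\le N^{-2/5}$. Put $T=\lceil N^{1/4}\rceil$. Write each time index as $\tau=\tau_0+D\tau_1+DT\tau_2$ with $0\le\tau_0<D$ and $0\le\tau_1<T$, and set $b_\tau=0$ for $\tau\ge N$. Then

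$$B_k=\sum_{\tau_0,\tau_2}\omega^{k(\tau_0+DT\tau_2)}\sum_{\tau_1}e(\beta_k\tau_1)\,b_\tau .$$

Replace the inner sum by

$$\sum_{\mu<R}\frac{(2\pi\mathrm i\beta_k)^\mu}{\mu!}M_\mu(\tau_0,\tau_2),\qquad M_\mu(\tau_0,\tau_2)=\sum_{\tau_1}\tau_1^\mu b_\tau .$$

Since $|\beta_k\tau_1|\le N^{-3/20}$, the error in $B_k$ is at most $(2\pi N^{-3/20})^R\sum_\tau|b_\tau|$. For $R=\lceil7(\lambda+1)\rceil$ and large $N$, this is at most $|A_k|/N$ by (6).

The moments $M_\mu$ do not depend on $k$ and cost $O(RN)$ operations in total. There are at most $N/T+D\le2N^{3/4}$ pairs $(\tau_0,\tau_2)$, so the remaining cost is $O(|K|RN^{3/4})=O(N)$. Processing one pair at a time requires only $R$ moments and $|K|$ running sums. □

The procedures of Theorem 2 can only read frequencies from a set of size $O(\log N)$ to which Theorem 4 applies. Their margin $\delta_0-\delta$ absorbs the error $1/N$ for all but finitely many $N$, and for those we compute exactly. Hence Corollary 3 yields complete algorithms with $O(N)$ operations under (6), and $O(N\log\log N)$ without it.

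## 4. THE OPTIMAL NUMBER OF FOURIER COEFFICIENTS

We now ask how few coefficients will do. Assume that no $A_k$ vanishes, so that all frequencies are available. For admissible $N$, let $m(N,\delta)$ be the least number of coefficients read by a non-adaptive procedure tolerating $\delta$. Let $m_{\rm ad}(N,\delta)$ be the least worst-case number for an adaptive one.

A *$\theta$-code of length $r$* is a finite subgroup $H\subset\mathbb T^r$ in which every nonzero element has a coordinate $x$ with $\|x\|>\theta$. Put

$$\Theta(\theta)=\sup\{|H|^{1/r}: r\ge1,\ H\text{ a }\theta\text{-code of length }r\}.$$

This is the subgroup Shannon capacity, in the sense of [9], of the closed circle graph of [14]. The code $\{0,1/2\}$ shows that $\Theta(\theta)\ge2$. The cubes $h+[0,\theta]^r$, $h\in H$, are disjoint, so $\Theta(\theta)\le1/\theta$.

By (2), a robust frequency set for length $N$ amounts to a $\theta$-code that is *cyclic of order exactly $N$*. We show that neither restriction costs anything asymptotically. Theorem 2 takes care of the order, and the next lemma takes care of cyclicity.

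**Lemma 5.** The supremum defining $\Theta(\theta)$ is unchanged if only cyclic codes are allowed.

*Proof.* Let $H\ne\{0\}$ be a $\theta$-code of length $r$. Write it as a direct sum of $s$ cyclic groups of orders $q_a\ge2$, with generators represented by $h_a\in\mathbb R^r$. Choose $\theta_H\in(\theta,1/2]$ such that every nonzero element of $H$ has a coordinate of norm at least $\theta_H$. Take $L,U$ from Lemma 1 for $\theta$ and $\gamma=(\theta_H-\theta)/s$.

For large $n$, Bertrand's postulate provides distinct primes $p_a>L$ with $2^{-s}q_a^n<p_a\le q_a^n$. The group $\Gamma=\prod_a\mathbb Z/p_a\mathbb Z$ is cyclic. Map it homomorphically to $\mathbb T^{s|U|+rn}$ by sending $(j_a)$ to the coordinates $uj_a/p_a$, for all $a$ and $u\in U$, followed by the $n$ blocks

$$\sum_a\frac{Lj_a}{p_a}\Big\lfloor\frac{p_ah_a}{q_a^i}\Big\rfloor\in\mathbb T^r,\qquad i\in[0:n-1].\tag{7}$$

The floor is taken coordinatewise.

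Let $(j_a)\ne0$, and suppose that $\|uj_a/p_a\|\le\theta$ for all $a$ and $u$. By Lemma 1, $Lj_a\equiv j'_a\pmod{p_a}$ for integers with $|j'_a|<\gamma p_a<q_a^n$. These are not all zero, as $L$ is invertible modulo each $p_a$. So there is a largest $i$ with $q_a^i\mid j'_a$ for all $a$, and $i\le n-1$.

By maximality of $i$, the sum $\sum_a(j'_a/q_a^i)h_a$ is a nonzero element of $H$. In each coordinate it differs from block $i$ of (7), modulo 1, by at most $\sum_a|j'_a|/p_a<\theta_H-\theta$. That block therefore has a coordinate of norm greater than $\theta$.

Thus the map is injective, and its image is a cyclic $\theta$-code of length $rn+s|U|$ and order at least $2^{-s^2}|H|^n$. Let $n\to\infty$. □

**Theorem 6.** Fix $\delta=\sin\pi\theta\in(0,1)$, and let $N\to\infty$ through admissible lengths.

**(a)** $m(N,\delta)=(1+o(1))\,\log N/\log\Theta(\theta)$.

**(b)** $m_{\rm ad}(N,\delta)=(1+o(1))\,\log N/\log(1/\theta)$.

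**(c)** For each fixed $\varepsilon>0$ and all large admissible $N$, both numbers are attained within a factor $1+\varepsilon$ by procedures that take $O(\log N)$ operations given the coefficients. Starting from $\boldsymbol b$, they take $O(N\log\log N)$ operations. They take $O(N)$ operations if (6) holds on the $O(\log N)$ frequencies they may read.

*Proof.* **(a)** If $K$ satisfies (2), the vector $(k/N)_{k\in K}$ generates a $\theta$-code of order $N$. Hence $N\le\Theta(\theta)^{|K|}$.

Conversely, Lemma 5 gives a cyclic $\theta$-code of some order $q\ge2$ and length $r$ with $r/\log q\le(1+\varepsilon/2)/\log\Theta(\theta)$. Let $(w_1,\dots,w_r)/q$ generate it. Being finite, it is also a $\theta'$-code for some $\theta'\in(\theta,1/2)$. By (2), the frequencies $w_1,\dots,w_r$ give a procedure $\mathcal D$ for length $q$ that tolerates $\delta'$. Theorem 2 now yields

$$m(N,\delta)\le r\lceil\log_qN\rceil+O(1)\le(1+\varepsilon/2)\frac{\log N}{\log\Theta(\theta)}+O(1).$$

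**(b)** We follow Shannon's treatment of zero-error communication with feedback [15]. The added difficulty is that our questions must be frequencies.

For the lower bound, an adversary maintains the set $Y$ of shifts consistent with its answers. The answer $\cos(\pi\theta)e(\psi)$ lies within $\delta$ of $e(\varphi)$ whenever $\|\varphi-\psi\|\le\theta/2$. Averaging over $\psi\in\mathbb T$ shows that each new frequency has an answer that keeps at least $\theta|Y|$ shifts. After $m$ answers, $|Y|\ge\theta^mN$. A correct procedure can stop only when $|Y|=1$, so $m\ge\log N/\log(1/\theta)$.

For the upper bound, fix $\theta<\theta'<\theta''<1/2$. Put $\kappa=(\theta''-\theta')/3$, $J=\lceil1/\kappa\rceil$ and $s_0=J/\kappa^2$. Let $q\ge J$ be an odd prime with $(q-1)/(2q)>\theta'$. We describe a procedure $\mathcal D$ for length $q$. It maintains the set $Y\subseteq\mathbb Z/q\mathbb Z$ of shifts consistent, at level $\delta'$, with the values read. A disk of radius $\delta'$ meets the unit circle in an arc of at most $\theta'$ turns. So after frequency $w$ is read, the points $wy/q$ of the surviving $y$ lie in an arc of $\mathbb T$ of length $\theta'$.

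Suppose that $|Y|>s_0$. For independent uniform $w,w'\in\mathbb Z/q\mathbb Z$, the points $(wy+w')/q$, $y\in Y$, are uniform and pairwise independent. Consider the $J$ arcs of length $\theta'+1/J$ that start at multiples of $1/J$. The number of $y$ falling into a given one has mean at most $(\theta''-\kappa)|Y|$ and variance at most $|Y|$. By Chebyshev's inequality, it exceeds $\theta''|Y|$ with probability at most $1/(\kappa^2|Y|)<1/J$. Hence some pair $(w,w')$ puts at most $\theta''|Y|$ points into each of the $J$ arcs. Every arc of length $\theta'$, translated by $w'/q$, lies in one of them. Reading this $w$ therefore leaves at most $\theta''|Y|$ candidates.

If $2\le|Y|\le s_0$, pick distinct $y,y'\in Y$ and read the $w$ with $w(y-y')\equiv(q-1)/2\pmod q$. This removes at least one of the two.

The true shift is never removed. So $\mathcal D$ tolerates $\delta'$ and reads at most $\log q/\log(1/\theta'')+s_0$ coefficients. By Theorem 2,

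$$m_{\rm ad}(N,\delta)\le\Big(\frac1{\log(1/\theta'')}+\frac{s_0}{\log q}\Big)\log N+O(1).$$

Choose $\theta''$ close to $\theta$, and then $q$ large. Note that $s_0$ does not depend on $q$.

**(c)** In both parts $q$ is independent of $N$, and $\mathcal D$ eliminates candidates from a list of $q$. One call thus takes $O(1)$ operations. Apply Theorems 2 and 4. □

The capacity $\Theta(\theta)$ is not known in closed form in general, and we do not determine it. Known codes do make (a) explicit at infinitely many noise levels.

**Corollary 7.** For every fixed integer $q\ge3$, we have $m(N,\sin(\pi/q))=(1+o(1))\log_qN$ as $N\to\infty$. For $q=3$, multiples of 3 must be excluded.

*Proof.* Put $d=(1+(q-2)q^{r-1})/(q-1)$ and $M=qd-1\ge q^r/2$. There is a subgroup of $(\mathbb Z/M\mathbb Z)^r$ of order at least $M$ whose nonzero elements each have a coordinate at cyclic distance at least $d$ from 0. This is Polak's construction [8, Theorem 9.3.3], a special case of [9, Theorem 1.7]. Since $d/M>1/q$, division by $M$ turns it into a $(1/q)$-code. Letting $r\to\infty$ gives $\Theta(1/q)=q$. All lengths are admissible if $q\ge4$, and those prime to 3 are admissible if $q=3$. Apply Theorem 6(a). □

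Relative error $1/2$, for instance, requires asymptotically $\log_6N\approx0.39\log_2N$ coefficients. This improves the count of [4] even when $N$ is a power of two.

Adaptivity gains nothing to first order at the levels of Corollary 7, but it does at $\theta=2/5$. The map $x\mapsto\lfloor5x\rfloor$ embeds a $(2/5)$-code as an independent set in a strong power of the pentagon. Lovász's theorem that the pentagon has Shannon capacity $\sqrt5$ [16] then gives $\Theta(2/5)\le\sqrt5<5/2$.

The table lists the leading terms for bounded noise. The third row is the usual union bound over $j$ in (2).

| Method | Lengths | Noise level | # coefficients |
|---|---|---|---|
| Clausen–Kurth [4] | $2^n$ | $\theta<1/2$ | $\log_2N$ |
| Unwrapping $1,q,q^2,\dots$ | all | $\theta<1/(q+1)$ | $\log_qN$ |
| Random frequencies, full search | large primes | $\theta<1/2$ | $\log N/\log(1/(2\theta))$ |
| Corollary 3 | all admissible | $\theta<1/q$ | $\log_qN$ |
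| Theorem 6(a) | all admissible | $\theta<1/2$ | $\log N/\log\Theta(\theta)$, optimal |
| Theorem 6(b), adaptive | all admissible | $\theta<1/2$ | $\log N/\log(1/\theta)$, optimal |

## 5. COMPRESSIVE SHIFT RETRIEVAL IN GAUSSIAN NOISE

In this section $\boldsymbol v$ is white circular complex Gaussian noise, and the reference has a flat spectrum with $|A_k|^2=\rho\,\mathbb E|V_k|^2$ for a fixed SNR $\rho>0$. Then $z_k=\omega^{k\ell}+Z_k$, where the $Z_k$ are independent copies of a circular Gaussian $Z$ with $\mathbb E|Z|^2=1/\rho$. Each bit decision in Theorem 5 of [4] now fails with a fixed positive probability, so the success probability of that iteration tends to 0. We obtain a reliable method by letting the base $q$ grow slowly with $N$.

For $|x|=1$, let $p(z|x)=(\rho/\pi)\exp(-\rho|z-x|^2)$, and let $p(z)$ be its average over the unit circle. With the Bessel function $I_0$ we have

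$$\iota(x,z):=\ln\frac{p(z|x)}{p(z)}=2\rho\operatorname{Re}(z\bar x)-\ln I_0(2\rho|z|).$$

The number $C=\mathbb E\,\iota(1,1+Z)>0$ is the capacity of the Gaussian channel with inputs on the unit circle [17].

The function $\iota$ is invariant under a common rotation of $x$ and $z$. It is $4\rho$-Lipschitz in $z$, because $0\le I_0'\le I_0$ on $[0,\infty)$. Let $S_r$ be a sum of $r$ independent copies of $\iota(1,1+Z)$. Gaussian concentration gives, for $\eta>0$,

$$\Pr(|S_r-rC|\ge\eta r)\le2\exp(-\eta^2r/(16\rho)).\tag{8}$$

The converse and the random coding estimate below are the standard arguments of channel coding [18]. The new point is that Fourier coefficients reach capacity at every length, with fast decoding and linear total time.

**Theorem 8.** In this model, fix $\rho>0$ and $0<\varepsilon<1$.

**(a)** Let $\ell$ be uniformly distributed. Any method that reads at most $(1-\varepsilon)\ln N/C$ coefficients, even adaptively and with randomization, succeeds with probability tending to 0 as $N\to\infty$.

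**(b)** For all large $N$, a randomized non-adaptive algorithm reads at most $(1+\varepsilon)\ln N/C$ coefficients and, for each $\ell$, fails with probability at most $1/\ln N$. The probability is over the noise and the choice of frequencies. The algorithm takes $(\log N)^{O(1)}$ operations given the coefficients, and $O(N)$ operations starting from $\boldsymbol b$.

*Proof.* **(a)** We may assume that the method is deterministic and reads exactly $m=\lfloor(1-\varepsilon)\ln N/C\rfloor$ distinct coefficients. Let $\Omega_\ell\subseteq\mathbb C^m$ be the set of value sequences on which it outputs $\ell$. Let $Q$ be the $m$-fold product of the distribution with density $p(z)$.

Under the shift $\ell$, each new frequency carries fresh noise. By rotation invariance, the log-likelihood ratio against $Q$ is therefore distributed as $S_m$. Hence

$$\Pr\nolimits_\ell(\Omega_\ell)\le\Pr\big(S_m>(1+\varepsilon)mC\big)+\exp((1+\varepsilon)mC)\,Q(\Omega_\ell).$$

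The $\Omega_\ell$ are disjoint. By (8), the average over $\ell$ is at most $o(1)+N^{-\varepsilon^2}$.

**(b)** Choose $\eta>0$ with $C-4\eta\ge C/(1+\varepsilon/2)$. For large constants $\kappa,\kappa'$ specified below, take a prime $q$ between $(\ln N)^\kappa$ and $2(\ln N)^\kappa$, and put

$$n=\lfloor\log_qN\rfloor,\qquad r=\lceil\ln q/(C-4\eta)\rceil,\qquad r'=\lceil\kappa'\ln q\rceil.$$

Draw $u_1,\dots,u_{r'}$ from $[1:8q]$ and $w_1,\dots,w_r$ from $[0:q-1]$, uniformly and independently. Read one group of frequencies $u_s$, and for each $i\in[1:n]$ one group $\lfloor Nw_s/q^i\rfloor$. Their total number is at most

$$nr+r'\le\ln N/(C-4\eta)+o(\ln N),$$

which is within the stated bound.

Since $q^i\le N$, distinct $w_s$ give distinct frequencies within a group. So, outside an event of probability $O((\ln q)^2/q)$, no group contains a repetition. At this cost we may calculate as if the noise terms within each group were independent. We need no independence between groups.

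*Coarse position.* Put $x=\ell/N$. Among the multiples $y$ of $1/(64q)$ in $[0,1)$, maximize

$$F(y)=\sum_{s\le r'}\operatorname{Re}\big(z_{u_s}e(-u_sy)\big).$$

For the grid point nearest to $x$, each summand has mean at least $\cos(\pi/8)>0.9$. If $\|x-y\|\ge1/(4q)$, summing a geometric series bounds the mean by $1/(16q\|x-y\|)\le1/4$.

Each summand is a variable in $[-1,1]$ plus an independent Gaussian of variance $1/(2\rho)$. So $F(y)$ deviates from its mean by more than $r'/4$ with probability exponentially small in $r'$. Choose $\kappa'=\kappa'(\rho)$ so large that, with probability at least $1-1/q$, this happens at no grid point. The nearest point then beats every $y$ with $\|x-y\|\ge 1/(4q)$ by at least $0.15r'$. Hence the maximizer is one of the at most 33 grid points with $\|x-y\|<1/(4q)$.

For such a $y$, let $c$ be an integer nearest to $Ny$. As in (4), $\ell\equiv c+j\pmod N$ with $|j|<N/(2q)<q^n/2$. It remains to find $j\bmod q^n$.

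*Digits.* Fix one of these points $y$ and a round $i$. This fixes $c$, $j_{i-1}$ and the next digit $t$. Formula (5) with $L=1$ gives values

$$z'_{w_s}=e(tw_s/q)+Z'_s+O(1/q),$$

where the $Z'_s$ are independent copies of $Z$, independent of the $w_s$. The last term has modulus at most $2\pi|j|/N\le\pi/q$. We choose the digit $t'$ maximizing $\sum_s\operatorname{Re}(z'_{w_s}e(-t'w_s/q))$. Equivalently, we maximize

$$\Lambda(t')=\sum_{s\le r}\iota\big(e(t'w_s/q),z'_{w_s}\big).$$

First omit the $O(1/q)$ terms. Then $\Lambda(t)$ is distributed as $S_r$. By (8), it exceeds $r(C-\eta)$ except with probability $2\exp(-\eta^2r/(16\rho))$.

For $t'\ne t$, the residues $(t'-t)w_s$ are uniform, as $q$ is prime. The summands of $\Lambda(t')$ are thus independent copies of $\iota(e(w/q),1+Z)$, with $w$ uniform and independent of $Z$. Moving $x$ along the circle by at most $1/q$ turns changes $\iota(x,z)$ by at most $4\pi\rho|z|/q$. Also, $\exp\iota(x,z)$ has average 1 over the circle. For large $q$ it follows that

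$$\mathbb E\exp\iota(e(w/q),1+Z)\le\mathbb E\exp(4\pi\rho|1+Z|/q)\le\exp\eta .$$

By Markov's inequality, some $t'\ne t$ has $\Lambda(t')\ge r(C-2\eta)$ with probability at most

$$q\exp(-r(C-3\eta))\le\exp(-\eta r).$$

Outside these two events, the true digit wins by at least $\eta r$. Restoring the $O(1/q)$ terms changes each $\Lambda(t')$ by only $O(r/q)$, so it still wins.

Since $r\ge\ln q/C$, each pair $(y,i)$ fails with probability $O(q^{-\alpha})$, for some $\alpha\in(0,1/2]$ depending only on $\rho$ and $\eta$. Take $\kappa=3/\alpha$. A union bound over at most $33n$ pairs and the earlier events gives total failure probability $O((\ln N)^{-2})$. If none of these events occurs, induction on $i$ shows that all digits are correct.

*Running time.* Decoding takes $O(qr'+nqr)$ operations. By Cauchy–Schwarz and Parseval,

$$\textstyle\sum_\tau|b_\tau|\le|A_0|\big(\sum_k|z_k|^2\big)^{1/2}.$$

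As $\mathbb E\sum_k|z_k|^2=N(1+1/\rho)$, condition (6) holds with $\lambda=1$ except with probability $O(1/N)$. Theorem 4(b) then supplies the coefficients in $O(N)$ operations. The margins $0.15r'$ and $\eta r$ absorb its errors of size $1/N$. □

## 6. CONCLUSION

We have extended robust compressive shift retrieval from powers of two to every length at which it is possible. The key step locates a fixed multiple of the shift from a bounded number of coefficients, after which any procedure for a small length can be applied digit by digit. This gives the exact noise limit for each $N$. It also gives the asymptotically least number of coefficients at each fixed noise level, with and without adaptivity. A related construction reaches the sharp threshold for a flat spectrum in Gaussian noise at fixed SNR.

Three limitations remain. The non-adaptive constant is expressed through $\Theta(\theta)$, whose value is unknown for general $\theta$. For bounded noise, the running time $O(N)$ requires condition (6), which [4] does not need for $N=2^n$; without it we obtain $O(N\log\log N)$. Finally, our constants are not optimized, so the results do not establish a practical gain at moderate lengths.

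## REFERENCES

[1] H. Hassanieh, F. Adib, D. Katabi, and P. Indyk, "Faster GPS via the sparse Fourier transform," in *Proc. MobiCom*, 2012, pp. 353–364.

[2] A. Andoni, H. Hassanieh, P. Indyk, and D. Katabi, "Shift finding in sub-linear time," in *Proc. SODA*, 2013, pp. 457–465.

[3] H. Ohlsson, Y. C. Eldar, A. Y. Yang, and S. S. Sastry, "Compressive shift retrieval," *IEEE Trans. Signal Processing*, vol. 62, no. 16, pp. 4105–4113, 2014.

[4] M. Clausen and F. Kurth, "Robust compressive shift retrieval in linear time," in *Proc. EUSIPCO*, 2016.

[5] A. Yu. Kitaev, "Quantum measurements and the Abelian stabilizer problem," arXiv:quant-ph/9511026, 1995.

[6] C. J. O'Loan, "Iterative phase estimation," arXiv:0904.3426, 2009.

[7] F. Belliardo and V. Giovannetti, "Achieving Heisenberg scaling with maximally entangled states: An analytic upper bound for the attainable root-mean-square error," *Phys. Rev. A*, vol. 102, 042613, 2020.

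[8] S. Polak, *New Methods in Coding Theory: Error-Correcting Codes and the Shannon Capacity*, Ph.D. thesis, University of Amsterdam, 2019, arXiv:2005.02945.

[9] P. Buys, S. Polak, and J. Zuiddam, "A group-theoretic approach to Shannon capacity of graphs and a limit theorem from lattice packings," arXiv:2506.14654, 2025.

[10] A. Eftekhari, J. Romberg, and M. B. Wakin, "Matched filtering from limited frequency samples," arXiv:1101.2713, 2011.

[11] S. Pawar and K. Ramchandran, "A robust sub-linear time R-FFAST algorithm for computing a sparse DFT," arXiv:1501.00320, 2015.

[12] C. Anderson and M. D. Dahleh, "Rapid computation of the discrete Fourier transform," *SIAM J. Sci. Comput.*, vol. 17, pp. 913–919, 1996.

[13] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, Cambridge University Press, third edition, 2013.

[14] D. de Boer, P. Buys, and J. Zuiddam, "The asymptotic spectrum distance, graph limits, and the Shannon capacity," arXiv:2404.16763, 2024.

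[15] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Information Theory*, vol. 2, no. 3, pp. 8–19, 1956.

[16] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Information Theory*, vol. 25, no. 1, pp. 1–7, 1979.

[17] A. D. Wyner, "Bounds on communication with polyphase coding," *Bell System Technical Journal*, vol. 45, pp. 523–559, 1966.

[18] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.
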